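# IQP Circuit Born Machines That Provably Train to Classically Hard Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Instantaneous Quantum Polynomial Circuit Born Machines (IQP-QCBMs) are trained classically with the maximum mean discrepancy (MMD) and then sampled on a quantum device. Shen, Pielawa, Dunjko and Wang showed that a sparse architecture can avoid barren plateaus and also contain circuits that are hard to sample. Can training ever reach such a circuit? We prove that it can. We construct architectures whose critical rank is constant at constant-weight frequencies, together with a kernel supported on such frequencies. For every realizable target satisfying an inverse-polynomial margin condition, the MMD loss has no spurious local minima. Perturbed gradient descent, started anywhere, learns the target in total variation with polynomially many samples and steps. Under the complexity assumptions of Shen et al., one explicit target in this class is at total variation distance $1-2^{-n^{1-\delta}}$ from every polynomial-size classical generative model, for any fixed $\delta>0$ and infinitely many $n$. Absence of barren plateaus is thus strengthened to global convergence, and hardness at a small constant error to almost maximal hardness of the trained model.

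## 1 Introduction

An IQP-QCBM generates bitstrings by measuring a circuit of commuting parameterized gates. Its MMD loss can be estimated without a quantum computer [2], while sampling from IQP circuits is believed to be classically intractable [3]. For this combination to be useful, the optimizer must find good parameters, and the distribution at those parameters must be out of reach of classical models.

Shen et al. [1] took a first step on both requirements. They showed that gradient variances at uniformly random parameters are governed by the *critical rank* of the generator set [1, Theorem 3.3]. Sparse Erdős–Rényi architectures have logarithmic critical rank at constant-weight frequencies, so they avoid barren plateaus (BPs). Under a conjecture from [3] and noncollapse of the polynomial hierarchy, no efficient classical algorithm samples all circuits of this low-rank family within some small constant error [1, Theorem 3.13].

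This coexistence theorem leaves two gaps. A visible gradient at initialization does not imply that training converges, as [1] points out. Moreover, the two properties are established at different parameters. We show that, with high probability, the hard circuits used in [1] have zero gradient and zero Hessian for every constant-weight kernel, and such a kernel cannot distinguish them from the uniform distribution. Whether training reaches hard instances is also listed as open in [4].

In this work, we close both gaps under the same assumptions. We attach a few private qubits to each multi-qubit gate and obtain what we call a *probed architecture*. With a suitable kernel, its MMD loss controls the total variation distance, and every approximate second-order stationary point is approximately optimal. This part is unconditional. We then exhibit a learnable target that has almost no overlap with any efficient classical generative model, however much data and time are spent on fitting that model. Table 1 compares the results.

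**Table 1.** Summary of the main result. The last three rows use Assumption 2.3.

| | Sparse Erdős–Rényi [1] | Probed architecture |
|---|---|---|
| Critical rank at constant weight | $O(\log n)$ | $O(1)$ |
| No BP | yes | yes, for every target |
| Convergence of training | not established | global, in polynomial time, for regular targets |
| Hard instances | worst case, or random discrete angles | a target that training reaches |
| Classical samplers excluded | uniform algorithms | all polynomial-size circuits |
| Error excluded | some small constant | below $1-2^{-n^{1-\delta}}$ |

## 2 Background and related work

**Notations.** We identify a string in $\mathbb F_2^n$ with its support. We write $|a|$ for its weight and $e_u$ for the $u$-th unit vector. The total variation distance is $\mathrm{TV}(p,q)=\frac12\sum_x|p(x)-q(x)|$. A *classical generator* is a Boolean circuit whose inputs are uniformly random bits.

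**Definition 2.1 (IQP-QCBM and MMD loss).** Given a generator set $S\subset\mathbb F_2^n$, let $q_\theta$ be the distribution obtained by measuring $\prod_{s\in S}e^{i\theta_sZ^s}|+\rangle^{\otimes n}$ in the $X$ basis. For a distribution $p$, put $C_p(a)=\mathbb E_{x\sim p}(-1)^{a\cdot x}$, and write $C_\theta=C_{q_\theta}$. A probability measure $\Lambda$ on $\mathbb F_2^n$ defines the kernel $k(x,x')=\sum_a\Lambda(a)(-1)^{a\cdot(x+x')}$. The squared MMD to the target $p$ is then
$$\mathcal L(\theta)=\sum_a\Lambda(a)\big(C_\theta(a)-C_p(a)\big)^2 .$$

Let $S^a=\{s\in S:a\cdot s=1\}$. The critical rank $r^a$ is the dimension of its span. Commuting $X^a$ through the circuit gives [1, 2]
$$C_\theta(a)=\sum_{J\subseteq S^a:\ \sum_{s\in J}s=0}(-1)^{|J|/2}\prod_{s\in J}\sin2\theta_s\prod_{s\in S^a\setminus J}\cos2\theta_s. \tag{1}$$

**Definition 2.2 (Stationarity).** A point is *$\tau$-stationary* for $f$ if $\|\nabla f\|\le\tau$ and $\nabla^2f\succeq-\tau I$ there.

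The sparse ensemble $\mathcal D_L$ of [3] consists of $L$-qubit circuits $C$ with diagonal part $z\mapsto\exp\frac{i\pi}4\big(2\sum_{i<j}w_{ij}z_iz_j+\sum_iv_iz_i\big)$. Each pair is an edge with probability $c\ln L/L$. The weight $w_{ij}$ is uniform in $\mathbb Z_4$ on edges and zero otherwise, and $v_i$ is uniform in $\mathbb Z_8$. All choices are independent. In terms of angles, $\theta_{ij}=\pi w_{ij}/8$, and the single-qubit angles are independent uniform multiples of $\pi/8$ modulo $\pi$.

Write $P_C$ for the output distribution. For a large enough constant $c$, there are constants $\alpha,\beta>0$ with $\Pr_C[P_C(0)\ge\alpha2^{-L}]\ge\beta$, by [3, Lemma 6] and the Paley–Zygmund inequality.

**Assumption 2.3.** The polynomial hierarchy does not collapse. For some constant $\beta'<\beta$, it is #P-hard to approximate $P_C(0)$ within relative error $1/4+o(1)$ on a $\beta'$ fraction of $C\sim\mathcal D_L$.

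The second part is Conjecture 8 of [3]. Theorem 3.13 of [1] uses it with $\beta'<\beta/2$.

Later work on the trainability of IQP-QCBMs gives variance bounds for small-angle, data-dependent and Gaussian initializations [5, 6]. These results concern the start of training. On the negative side, [7] relates anti-concentration to loss concentration, and [8] gives a classical sampler for trained two-body circuits at their training precision.

Coyle et al. [9] proposed a learning advantage for Born machines as a goal. The closest positive result known to us is that of Huang et al. [10], who construct shallow generative models that are efficiently learnable and hard to simulate. Their model for classical data is conditioned on an input string, and suitable inputs isolate individual angles. Our model has no input, every gate is trainable, and training minimizes a single MMD loss.

We use several known ideas. Deducing convergence from the absence of spurious second-order stationary points is standard in matrix completion [11, 12]. Letting the measurement outcomes of one fixed circuit select a random hard circuit is due to measurement-based proposals for quantum advantage [13, 14]. Lemma A.5 is a nonuniform version of the approximate counting argument in [3].

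## 3 Main results

Section 3.1 explains why the hard instances of [1] cannot be learned with a constant-weight kernel. Section 3.2 introduces probed architectures and their kernel. Section 3.3 establishes global trainability, and Section 3.4 establishes non-simulability of the trained model. The proofs are in Appendix A.

### 3.1 The hard sparse instances are invisible to the loss

**Proposition 3.1.** Fix $k_0\ge1$ and $c>4$. With probability $1-o(1)$ over a circuit from $\mathcal D_n$, every $C_\theta(a)$ with $1\le|a|\le k_0$ vanishes at its parameters, together with all first and second derivatives.

For any kernel supported on weights at most $k_0$, such a circuit is therefore $0$-stationary for every target. Used as a target, it produces the same loss function as the uniform distribution. Conditioning on the low-rank event of [1] changes nothing, because that event has probability $1-o(1)$.

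### 3.2 Probed architectures and their kernel

Fix constants $W$ and $\Delta$. All implicit constants may depend on them.

**Definition 3.2 (Probed architecture).** Let $t^1,\dots,t^m$ be nonzero strings on a set of *data* qubits. Each has even weight at most $W$, and each data qubit belongs to at most $\Delta$ of them. For each $j$, add a set $P_j$ of three *probe* qubits and one *auxiliary* qubit $h_j$, and put
$$g^j=t^j+\sum_{u\in P_j}e_u .$$
The generators are

- $e_u$ for every qubit $u$, with angle $\theta_u$;
- $g^j$ for every $j$, with angle $\phi_j$;
- $g^j+e_{h_j}$ for every $j$, with angle $\psi_j$.

We write $n$ for the total number of qubits and $\theta$ for the vector of all angles. We abbreviate
$$c_u=\cos2\theta_u,\qquad \sigma_u=\sin2\theta_u,\qquad \rho_j=\cos2\psi_j,\qquad y_j=\rho_j(\cos2\phi_j,\sin2\phi_j)^{\mathsf T}.$$

**Definition 3.3 (Regular target).** Let $0<\gamma\le1/2$. A target is *$\gamma$-regular* if it equals $q_{\theta^*}$, where $\psi^*_j=\theta^*_{h_j}=0$ for all $j$ and $|c^*_u|,|\sigma_u^*|\ge\gamma$ for all data and probe qubits $u$. The angles $\phi_j^*$ are arbitrary.

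The auxiliary qubits are idle in the target and serve to overparameterize the model. If the other angles are uniformly random, the target is $\gamma$-regular with probability $1-O(n\gamma)$. Any choice of these angles gives a distribution within distance $n\gamma$ of a $\gamma$-regular one.

To define the kernel, choose one probe $o_j\in P_j$ for each $j$. For each data qubit $v$ and each $j$, put
$$a^v=e_v+\sum_{j:\,v\in t^j}e_{o_j},\qquad b^j=g^j+\sum_{i\ne j:\ g^i\cdot g^j=1}e_{o_i}.$$
Then $a^v\cdot g^i=0$ for all $i$. Since $g^j$ has odd weight, $b^j\cdot g^i=1$ exactly when $i=j$. We use four levels of frequencies, whose values follow from (1).

| Level | Frequencies of one block | Values of $C_\theta$ | Angles owned by the block |
|---|---|---|---|
| 1 | $e_u+e_{u'}$ for distinct $u,u'\in P_j$ | $c_uc_{u'}$ | $\theta_u$ for $u\in P_j$ |
| 2 | $a^v$ | $B_vc_v$ | $\theta_v$ |
| 3 | $e_{o_j},\ b^j$ | $M_jy_j$ | $\phi_j,\psi_j$ |
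| 4 | $e_{h_j}$ | $\rho_jc_{h_j}$ | $\theta_{h_j}$ |

Here
$$B_v=\prod_{j:\,v\in t^j}c_{o_j},\qquad 
M_j=\begin{pmatrix}c_{o_j}&0\\ \prod_{u\in b^j}c_u&\ \pm\prod_{u\in g^j}\sigma_u\prod_{u\in b^j\setminus g^j}c_u\end{pmatrix},$$
with a sign that depends only on $|g^j|$. The only nonempty $J$ that occurs in (1) is $\{g^j\}\cup\{e_u:u\in g^j\}$, at the frequency $b^j$.

For $0<\kappa<1$, let $\Lambda_\kappa$ give each frequency of level $i$ the mass $\kappa^{i-1}/Z$, where $Z\le2n$ is the normalization. All these frequencies have weight at most $W\Delta+3$. Once the target's moments are known, the loss and its gradient can be computed exactly in $O(n)$ arithmetic operations.

**Proposition 3.4 (No barren plateau).** In a probed architecture, $r^a\le(2\Delta+1)|a|$ for all $a$. For the kernel $\Lambda_\kappa$, any target, and uniformly random angles, every partial derivative of $\mathcal L$ has variance $\Omega(\kappa^6/n^2)$.

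### 3.3 Global trainability

**Theorem 3.5 (No spurious local minima).** There are constants $C_0,C_1$, depending only on $W$ and $\Delta$, with the following property. Use the kernel $\Lambda_\kappa$ with $\kappa=(n/\gamma)^{-C_0}$, and put $\Gamma=(n/\gamma)^{C_1}$. For every probed architecture, every $\gamma$-regular target $p$, and every $\theta$:

(a) $\mathrm{TV}(q_\theta,p)\le\Gamma\,\mathcal L(\theta)^{1/4}$.

(b) If $\theta$ is $\tau$-stationary for $\mathcal L$, where $\tau\ge0$, then $\mathcal L(\theta)\le\Gamma\,\tau^{2/3}$.

In particular, $q_\theta=p$ at every local minimum, and the Hessian has a negative eigenvalue at every other critical point.

The kernel depends on the architecture and on $\gamma$, but not otherwise on the target. Its decreasing weights let each level determine its own angles once the earlier levels have done so.

The auxiliary gate matters at level 3. Without it, $M_jy_j$ would range over an ellipse, and the distance to a point of a thin ellipse can have a spurious minimum on the opposite side. With it, $M_jy_j$ ranges over the filled ellipse, which is convex.

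Let $\widehat{\mathcal L}$ be the loss in which each $C_p(a)$ is replaced by its average over the training samples. Perturbed gradient descent [12] is gradient descent that occasionally adds a small random vector when the gradient is small.

**Corollary 3.6 (Training in polynomial time).** In the setting of Theorem 3.5, let $\varepsilon,\eta\in(0,1)$. From any initial point, perturbed gradient descent on $\widehat{\mathcal L}$ returns $\hat\theta$ with $\mathrm{TV}(q_{\hat\theta},p)\le\varepsilon$, with probability at least $1-\eta$. The numbers of samples and steps are polynomial in $n$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\eta)$.

### 3.4 Classical non-simulability of the trained model

**Theorem 3.7 (Training reaches almost maximally hard distributions).** Fix $\delta\in(0,1)$. For an infinite sequence of sizes $n$, one can construct in polynomial time a probed architecture with $W=4$ and $\Delta=3$, and the angles of a $(1/n)$-regular target $p_n$, such that the following holds under Assumption 2.3.

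For every polynomial $s$, there are infinitely many $n$ for which every classical generator $Q$ of size at most $s(n)$ satisfies
$$\mathrm{TV}(Q,p_n)\ge1-2^{-n^{1-\delta}}.$$
For these $n$, with probability at least $1-\eta$, the model trained on $p_n$ as in Corollary 3.6 is at distance at least $1-\varepsilon-2^{-n^{1-\delta}}$ from all such generators.

These architectures have generators of weight at most $8$ and critical ranks $r^a\le7|a|$. The kernel uses frequencies of weight at most $15$. The classical generator may depend arbitrarily on the target, the training samples and the trained angles.

**Remark 3.8.** An $L^2$ anti-concentrated distribution cannot be this hard. If $\sum_xq(x)^2\le b\,2^{-n}$, then half the mass of $q$ lies on strings with $q(x)\le2b\,2^{-n}$. The uniform distribution is then within $1-1/(4b)$ of $q$. Our proof uses anti-concentration only for the smaller circuits that the model simulates.

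## 4 Conclusions and limitations

We have shown that classical MMD training of an IQP-QCBM can converge globally, in polynomial time, to a distribution that no efficient classical model approximates. The training guarantee is unconditional and covers all regular targets of all probed architectures. The hardness statement needs no assumption beyond those of [1].

The result has several limitations. First, the architecture and kernel are designed together, and we make no convergence claim for the Gaussian kernel or for unmodified two-body architectures. Second, the target must be regular, so the theorem does not cover arbitrary datasets. Third, the polynomial exponents are large and we have not optimized them. Finally, the circuits are noiseless and the hardness remains conditional on the conjecture of [3].

## A Proof of theorems

### A.1 Proof of Proposition 3.1

Fix $a$ with $1\le|a|\le k_0$. Call a vertex $u\notin a$ *blocking* if exactly one edge joins it to $a$ and this edge has angle $\pi/4$. That edge is the only member of $S^a$ containing $u$, so it belongs to no $J$ in (1). Its cosine is therefore a factor of $C_\theta(a)$, and this factor vanishes. Three blocking vertices make $C_\theta(a)$ vanish together with its first two derivatives.

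The number of blocking vertices is binomial with mean $(c/4-o(1))|a|\ln n$. It is at most two with probability $n^{-c|a|/4+o(1)}$. There are at most $n^k$ frequencies of weight $k$, so a union bound finishes the proof when $c>4$. ∎

### A.2 Proof of Proposition 3.4

Each qubit belongs to at most $2\Delta+1$ generators, which gives the rank bound.

Fix one angle $\vartheta$ and average over all the others. In $C_\theta(a)^2$, the cross term arising from (1) averages to zero. What remains is a constant plus a nonnegative multiple of $\cos4\vartheta$. Indeed, if $a=b^j$ and the generator of $\vartheta$ lies in the nonempty $J$, its squared sine and cosine have equal coefficients. In every other case only its squared cosine can occur.

Each angle occurs in some frequency whose value is a product of $O(1)$ cosines, and there the multiple is $\Omega(1)$. The terms of $\mathcal L$ that are linear in $C_\theta$ contribute nothing to $\cos4\vartheta$. Thus the coefficient of $\cos4\vartheta$ in $\mathbb E[\mathcal L\mid\vartheta]$ is some $A=\Omega(\kappa^3/n)$. The derivative has mean zero by periodicity. Jensen's inequality and Parseval's identity give $\mathbb E|\partial_\vartheta\mathcal L|^2\ge8A^2$. ∎

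### A.3 Proof of Theorem 3.5

Let $R_i$ be the Euclidean norm of the residuals $C_\theta(a)-C_p(a)$ at level $i$. Put
$$R=\max_iR_i,\qquad F=Z\mathcal L=\sum_{i=1}^4\kappa^{i-1}R_i^2 .$$

The letter $K$ denotes a quantity $(n/\gamma)^{O(1)}$. It may grow from line to line, but never depends on $\kappa$ or $\tau$. In particular, $R\le K$. We call a quantity *negligible* if it is at most $K\kappa^{1/3}$. Only finitely many exponents occur, so $C_0$ can be chosen last to make every negligible quantity smaller than each $1/K$ with which it is compared.

Three operations on the angles preserve the output distribution:

- **(S1)** Add $\pi/2$ to $\phi_j$ and to $\theta_u$ for all $u\in g^j$.
- **(S2)** Negate the angles of all generators containing a given data or probe qubit $u$.
- **(S3)** Add $\pi/2$ to $\phi_j$, $\psi_j$ and $\theta_{h_j}$.

Operations (S1) and (S3) change the circuit by a global phase. Operation (S2) conjugates it by $X_u$, which fixes the initial state and commutes with the measurement. Both (S1) and (S2) preserve the conditions of Definition 3.3.

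**Lemma A.1.** For every $\theta$, the angles $\theta^*$ representing $p$ can be chosen so that
$$|c_u-c_u^*|+|\sigma_u-\sigma_u^*|\le\begin{cases}KR_1&\text{for probe qubits},\\ K(R_1+R_2)&\text{for data qubits}.\end{cases}$$
With this choice, $\|M_j-M_j^*\|\le K(R_1+R_2)$ and $\|(M^*_j)^{-1}\|\le K$.

*Proof.* The last bound holds because the entries of $M_j^*$ have modulus at most one and $|\det M_j^*|\ge\gamma^{1+|b^j|}$. The other bounds are trivial if $R_1\ge\gamma^2/2$, so assume otherwise.

Label the probes of $P_j$ by $1,2,3$. Each product $c_uc_{u'}$ has the sign of $c_u^*c_{u'}^*$ and modulus at least $\gamma^2/2$. Applying (S1) to $\theta^*$ if necessary, we make each $c_u^*$ have the sign of $c_u$. This affects no other triple of probes. The identity
$$c_1^2=\frac{(c_1c_2)(c_1c_3)}{c_2c_3} \tag{2}$$
and its permutations give $|c_u-c_u^*|\le KR_1$.

For a data qubit, $|B_v^*|\,|c_v-c_v^*|\le R_2+|B_v-B_v^*|$ and $|B_v^*|\ge\gamma^\Delta$. This bounds $|c_v-c_v^*|$.

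Finally, use (S2) to match the sign of each $\sigma_u^*$ with that of $\sigma_u$. This changes no cosine and gives
$$|\sigma_u-\sigma_u^*|\le|\sigma_u^2-\sigma_u^{*2}|/\gamma\le2|c_u-c_u^*|/\gamma.$$
The bound on $M_j-M_j^*$ follows. ∎

**Proof of part (a).** We show that $\mathrm{TV}(q_\theta,p)\le K\sqrt R$, and we may assume $R<1/2$. We have $\|M_j^*(y_j-y_j^*)\|\le R_3+\|M_j-M_j^*\|$, so $\|y_j-y_j^*\|\le KR$. Level 4 gives $1-\rho_jc_{h_j}\le R$.

Applying (S3) to $\theta$, which preserves $y_j$, we may assume that $\rho_j,c_{h_j}\ge1-R$. Every angle is now within $K\sqrt R$ of its target value modulo $\pi$. Changing one angle by $t$ changes the state by at most $|t|$ in norm, and changing it by $\pi$ gives a global sign. This proves the bound. Part (a) follows because $R^2\le2n\mathcal L/\kappa^3$. ∎

For part (b), we need to pass from an angle to its cosine, including at points where the sine vanishes.

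**Lemma A.2.** Let $\Phi$ satisfy $|\Phi'|,|\Phi''|\le A$ on $[-1,1]$, where $A\ge1$. Suppose $\vartheta$ is $\tau$-stationary for $\Phi(\cos2\vartheta)$, with $\tau\le1/8$, and put $c=\cos2\vartheta$. Then
$$(c'-c)\,\Phi'(c)\ge-4A\tau^{2/3}\qquad\text{for all }c'\in[-1,1].$$

*Proof.* Put $\sigma=\sin2\vartheta$. The first two derivatives are $-2\sigma\Phi'$ and $4\sigma^2\Phi''-4c\Phi'$. If $|\sigma|>\tau^{1/3}$, then $|\Phi'|\le\tau^{2/3}/2$, which suffices.

Otherwise, assume by symmetry that $c>0$. Then $c\ge\sqrt3/2$ and $1-c\le\tau^{2/3}$. The second derivative gives $\Phi'\le2A\tau^{2/3}$, which covers $c'\le c$. For $c'>c$, use $c'-c\le\tau^{2/3}$ and $|\Phi'|\le A$. ∎

**Proof of part (b).** Since $Z\le2n$ and $\mathcal L\le4$, it suffices to consider a $\tau$-stationary point of $F$ with $\tau\le\kappa^9$. Put
$$\omega=\kappa R+\tau^{1/3}/\kappa^2\le K\kappa .$$
We prove that $R_i\le K\omega$ for each level in turn.

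Let $f$ be the sum of squared residuals of one block at level $i$, as a function of the angles it owns. These angles occur neither in earlier levels nor in other blocks of level $i$. The later levels of $F$ have gradient at most $K\kappa^iR$ and Hessian at most $K\kappa^i$ in norm. Dividing by $\kappa^{i-1}$ gives
$$\|\nabla f\|\le K\omega,\qquad\nabla^2f\succeq-K\kappa I. \tag{3}$$

*Level 1.* Here $f=\Phi(c)=\sum_{u<u'}(c_uc_{u'}-c_u^*c_{u'}^*)^2$, with $c=(c_1,c_2,c_3)$. Write $\Phi_u=\partial\Phi/\partial c_u$. By (3) and Lemma A.2, there is $\nu=K\kappa^{2/3}$ such that
$$(c'-c_u)\Phi_u\ge-\nu\qquad\text{for all }u\text{ and all }c'\in[-1,1]. \tag{4}$$
Within this block we may negate $c_u$ and $c_u^*$ together, negate all of $c$, and relabel the probes. We therefore assume that all $c_u^*$ are positive, that $c_1\ge c_2\ge c_3$, and that $c_2\ge0$.

In the angle variables, the diagonal entries of $\nabla^2f$ are $O(\|c\|^2)$. The $(1,2)$ entry is $4\sigma_1\sigma_2(4c_1c_2-2c_1^*c_2^*)$. Hence $\nabla^2f$ has an eigenvalue at most $-8\gamma^2+O(\|c\|^2)$. By (3), $\max_u|c_u|\ge c_0\gamma$ for an absolute constant $c_0>0$.

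Suppose that $c_3\le\gamma^2/2$. Both residuals involving $c_3$ are then at most $-\gamma^2/2$, so $\Phi_3\le-\gamma^2(c_1+c_2)$. Taking $c'=1$ in (4) gives $c_1+c_2\le2\nu/\gamma^2$, which is negligible. It follows that $c_3\le-c_0\gamma$, and so
$$\Phi_1\ge2c_0\gamma^3-4c_2\ge c_0\gamma^3.$$
This contradicts (4) with $c'=-1$. Thus all $c_u$ exceed $\gamma^2/2$.

Now move towards the target in logarithmic coordinates. Put
$$d_u=c_u\ln(c_u^*/c_u)=\mu_u(c_u^*-c_u),\qquad 0<\mu_u\le1/\gamma.$$
For $x,x'\in(0,1]$ we have $(x-x')\ln(x/x')\ge(x-x')^2$. Therefore
$$-\sum_ud_u\Phi_u=2\sum_{u<u'}c_uc_{u'}\,(c_uc_{u'}-c_u^*c_{u'}^*)\ln\frac{c_uc_{u'}}{c_u^*c_{u'}^*}\ \ge\ \frac{\gamma^4}2f. \tag{5}$$
By (4), $f\le K\nu$. Identity (2) gives $|c_u-c_u^*|\le K\sqrt f$, which is negligible, so $|\sigma_u|\ge\gamma/2$. Then (3) gives $|\Phi_u|\le K\omega$. Substituting this and $|d_u|\le K\sqrt f$ into (5) yields $\sqrt f\le K\omega$. Hence $R_1\le K\omega$.

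*Level 2.* Choose $\theta^*$ as in Lemma A.1. Then $B_v-B_v^*$ is negligible, so $|B_v|\ge\gamma^\Delta/2$. We have $f=B_v^2(c_v-t)^2$, where $t=B_v^*c_v^*/B_v$. This number differs negligibly from $c_v^*$, and $|c_v^*|\le1-\gamma^2/2$, so $t\in[-1,1]$.

Lemma A.2, applied to $f$ with $c'=t$, gives $f\le K\kappa^{2/3}$. Thus $c_v-c_v^*$ is negligible and $|\sigma_v|\ge\gamma/2$. Since $|f'|=4|\sigma_vB_v|\sqrt f$, inequality (3) gives $R_2\le K\omega$.

*Level 3.* Drop the index $j$. By Lemma A.1, $\|M-M^*\|\le K\omega$, and hence $\|M^{-1}\|\le K$. Write $y=\rho\hat y$, where $\hat y=(\cos2\phi,\sin2\phi)^{\mathsf T}$, and let $\hat y^\perp$ be its rotation by $\pi/2$. Put
$$G=2M^{\mathsf T}(My-M^*y^*),\qquad D=\|y-y^*\|.$$
The vector $G$ is the gradient of $f=\|My-M^*y^*\|^2$ with respect to $y$. It satisfies
$$G\cdot(y-y^*)\ge D^2/K-K\omega D. \tag{6}$$
The derivatives in the angles are
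$$\partial_\phi f=2\rho\,G\cdot\hat y^\perp,\qquad\partial_\psi f=-2\sin2\psi\ G\cdot\hat y,$$
$$\partial_\phi^2f=O(|\rho|),\qquad\partial_\phi\partial_\psi f=-4\sin2\psi\ G\cdot\hat y^\perp+O(|\rho|),\qquad\partial_\psi^2f=O(1).$$

We first show that $|\rho|\ge1/K$. Suppose $|\rho|\le1/2$. Since $\|y^*\|=1$, we have $D\ge1/2$, and (6) gives $\|G\|\ge1/K$. By (3), $G\cdot\hat y$ is negligible. Hence $|G\cdot\hat y^\perp|\ge1/K_1$ for some fixed $K_1=(n/\gamma)^{O(1)}$. If $|\rho|$ were below a small constant multiple of $K_1^{-2}$, the Hessian would have determinant $-\Omega(K_1^{-2})$ and norm $O(1)$. It would then have an eigenvalue $-\Omega(K_1^{-2})$, contradicting (3).

The bound on $\partial_\phi f$ now gives $|G\cdot\hat y^\perp|\le K\omega$. For the radial component, note that all of $F$ depends on $\psi$ only through $\rho$. Apply Lemma A.2 to $F$ with $c'=y^*\cdot\hat y$:
$$(y^*\cdot\hat y-\rho)\big(\kappa^2\,G\cdot\hat y+2\kappa^3c_h(\rho c_h-1)\big)\ge-K\tau^{2/3}.$$
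Since $|\rho-y^*\cdot\hat y|\le D$ and $\kappa|\rho c_h-1|\le\omega$, this gives
$$(\rho-y^*\cdot\hat y)\,G\cdot\hat y\le2\omega D+K\omega^2.$$
Adding the two components, $G\cdot(y-y^*)\le K\omega D+K\omega^2$. Together with (6), this gives $D\le K\omega$. Hence $R_3\le K\omega$.

*Level 4.* The previous step gives $1-|\rho|\le D\le K\omega$. Apply Lemma A.2 to $F$ in the angle $\theta_h$, with $c'=\operatorname{sgn}\rho$. We obtain
$$(|\rho|-\rho c_h)^2\le(|\rho|-\rho c_h)(1-\rho c_h)\le K\tau^{2/3}/\kappa^3\le K\omega^2 .$$
Thus $0\le1-\rho c_h\le K\omega$, and $R_4\le K\omega$.

We have shown that $R\le K\kappa R+K\tau^{1/3}/\kappa^2$. Since $K\kappa\le1/2$, it follows that $R\le2K\tau^{1/3}/\kappa^2$. Part (b) follows from $\mathcal L\le4R^2$. ∎

### A.4 Proof of Corollary 3.6

We use [12, Theorem 3] in the following form. Let $f:\mathbb R^d\to\mathbb R$ have range of length $O(1)$, with $O(1)$-Lipschitz gradient and Hessian. For small $\epsilon>0$ and any initial point, perturbed gradient descent returns a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-O(\sqrt\epsilon)I$. It does so with probability at least $1-\eta/2$, in $O(\epsilon^{-2}\log^4(d/(\epsilon\eta)))$ steps.

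Choose $\tau$ with $\Gamma(\Gamma\tau^{2/3})^{1/4}=\varepsilon$. Each $C_\theta(a)$ in the loss depends on $O(1)$ angles and has bounded derivatives, so the cited theorem applies to $\widehat{\mathcal L}$. Taking $\epsilon$ to be a small multiple of $\tau^2$ gives a $(\tau/2)$-stationary point of $\widehat{\mathcal L}$.

By Hoeffding's inequality, $O(\zeta^{-2}\log(n/\eta))$ samples estimate all the required moments within $\zeta$, with probability at least $1-\eta/2$. The gradients and Hessians of $\widehat{\mathcal L}$ and $\mathcal L$ then differ by $O(\zeta)$ everywhere. If $\zeta$ is a small multiple of $\tau$, the returned point is $\tau$-stationary for $\mathcal L$. Theorem 3.5 finishes the proof. ∎

### A.5 Proof of Theorem 3.7

We first build a probed circuit that generates a random sparse instance together with a sample from it. We then show that this pair is hard to generate classically, and amplify the error by taking independent copies.

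Consider an IQP circuit on $B$ qubits with gates $e^{i\alpha_\ell Z^{s^\ell}}$, $\ell=1,\dots,T$. The generators may repeat and may have any weight. Its *signed version* draws independent uniform signs, runs the circuit with angles $\pm\alpha_\ell$, and outputs both the signs and the measured string.

**Lemma A.3.** Given such a circuit, one can construct in polynomial time a probed architecture with $W=4$ and $\Delta=3$, and angles with $\psi_j=\theta_{h_j}=0$, whose output can be converted in randomized polynomial time into an exact sample of the signed version.

*Proof.* We label data qubits by linear forms in $(z_0,z)\in\mathbb F_2\times\mathbb F_2^B$. Start with $B+1$ qubits labelled $z_0,z_0+z_1,\dots,z_0+z_B$. Add further qubits by two moves:

- Copy the label of an existing qubit, and add the weight-two string $t^j$ on the old and new qubits.
- Sum the labels of three existing qubits, and add the weight-four string $t^j$ on these and the new qubit.

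We have $(z_0+s\cdot z)+(z_0+z_i)+z_0=z_0+(s+e_i)\cdot z$. So $O(TB)$ moves produce distinct qubits $d_1,\dots,d_T$, where $d_\ell$ has label $z_0+s^\ell\cdot z$. Give each initial qubit a chain of copies, and use each copy at most once outside its chain. Then each qubit lies in at most three strings $t^j$. The solutions $\xi$ of the equations $t^j\cdot\xi=0$ are exactly the label vectors $E(z_0,z)$, where $E$ is linear and injective.

Set $\theta_{d_\ell}=\alpha_\ell$ and all other data angles to zero. Set every probe angle and every $\phi_j$ to $\pi/4$. If the probes of $P_j$ give the outcome $b\in\mathbb F_2^3$, the operator applied to the data is
$$\tfrac14\big(i^{|b|}I+i\cdot i^{3-|b|}Z^{t^j}\big)=\frac{i^{|b|}}2\cdot\frac{I+(-1)^{|b|}Z^{t^j}}2 .$$
The probes therefore measure the parities $t^j\cdot\xi$ of the uniform superposition. Choose $\xi^\circ$ uniformly among the strings with the observed parities. Unconditionally, $\xi^\circ$ is uniform, so the signs $\epsilon_\ell=(-1)^{\xi^\circ_{d_\ell}}$ are independent and uniform.

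Given the probe outcomes and $\xi^\circ$, the data state is proportional to
$$\sum_{z_0,z}\exp\Big(i(-1)^{z_0}\sum_\ell\epsilon_\ell\alpha_\ell(-1)^{s^\ell\cdot z}\Big)\,\big|\xi^\circ+E(z_0,z)\big\rangle .$$
Let $x'$ be its $X$-basis outcome, and put $(x_0,x)=E^{\mathsf T}x'$. Up to sign, the amplitude of $x'$ depends only on $(x_0,x)$, and $E^{\mathsf T}$ is surjective. Hence $(x_0,x)$ is distributed as the output of the $(B+1)$-qubit IQP circuit with the displayed phase.

Discarding $x_0$ leaves an equal mixture of the circuits with angles $\epsilon_\ell\alpha_\ell$ and $-\epsilon_\ell\alpha_\ell$. These are complex conjugates and have the same output distribution. Thus $(\epsilon,x)$ is a sample of the signed version. ∎

Identify a sparse instance $C$ with its weights $(w,v)$, and let $\mathcal J_L(C,x)=\mathcal D_L(C)P_C(x)$.

**Lemma A.4.** One can construct in time polynomial in $L$ an IQP circuit whose signed version can be converted in polynomial time into a sample within distance $O(L^{-2})$ of $\mathcal J_L$.

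*Proof.* Take $L$ main qubits. Give each of them four single-qubit gates, with angles $\pi/16,\pi/16,\pi/8,\pi/4$. In units of $\pi/8$, the last two signed angles sum to a uniform odd residue modulo $8$. The first two sum to $0$ with probability $1/2$, and to $\pm1$ otherwise. The total is uniform in $\mathbb Z_8$.

Let $k$ be even with $L^4\le2^k<4L^4$. A *switched gate* of angle $\varphi$ on the pair $i,j$ is $\exp(i\varphi Z_iZ_j\otimes Z^{\otimes k})$, where the last factor acts on $k$ new qubits. Each new qubit $u$ carries two single-qubit gates of angle $\pi/8$. Their signed sum $\chi_u$ is $0$ with probability $1/2$, and $\pm\pi/4$ otherwise.

Put $A_u(0)=\cos\chi_u$ and $A_u(1)=i\sin\chi_u$. Given the outcomes $b_u$ of the new qubits, the operator on the main qubits is
$$\cos\varphi\prod_uA_u(b_u)\,I\ \pm\ i\sin\varphi\prod_uA_u(1-b_u)\,Z_iZ_j .$$
If some $\chi_u$ is zero, one product vanishes, and the operator is a multiple of $I$ or $Z_iZ_j$. Otherwise we call the gate *active*, which has probability $2^{-k}$. The ratio of the two products is then $\pm1$, because $k$ is even. The operator is a multiple of $e^{\pm i\varphi Z_iZ_j}$, with a uniform sign. In every case it is a multiple of a known unitary, so these outcomes are independent across gates.

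Put $\lambda=-\ln(1-c\ln L/L)$. On each pair, place $2^k\lambda/2+O(1)$ switched gates of angle $\pi/8$ and $2^k\lambda/4+O(1)$ of angle $\pi/4$. The numbers of active gates of the two types are within distance $O(2^{-k})$ of independent Poisson variables with means $\lambda/2$ and $\lambda/4$.

In the Poisson model, the weight $w_{ij}\in\mathbb Z_4$ receives each of the increments $1,2,3$ at rate $\lambda/4$. It is therefore distributed as a sum of $\mathrm{Poisson}(\lambda)$ uniform elements of $\mathbb Z_4$. This sum is empty with probability $e^{-\lambda}=1-c\ln L/L$ and is uniform otherwise, as in $\mathcal D_L$.

All remaining factors $Z_iZ_j$, including those from reducing weights modulo $4$, can be absorbed into the single-qubit angles. These stay uniform and independent of $w$. The signs and the outcomes of the new qubits thus determine an instance $C$ whose law is within $O(L^22^{-k})$ of $\mathcal D_L$. Given them, the main qubits have distribution $P_C$. ∎

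A *postselected generator* is a classical generator whose output is conditioned on a designated bit being one, an event of positive probability.

**Lemma A.5.** Put $\varepsilon_0=\alpha(\beta-\beta')/8$. Under Assumption 2.3, no polynomial-size family of postselected generators is within distance $\varepsilon_0$ of $\mathcal J_L$ for all large $L$.

*Proof.* Suppose $Q$ is such a family. Let $C^x$ be the instance $C$ with $v$ replaced by $v+4x$. Then $\mathcal D_L(C^x)=\mathcal D_L(C)$ and $P_{C^x}(x)=P_C(0)$. For uniform $x$ and $C\sim\mathcal D_L$,
$$\mathbb E_{x,C}\left|\frac{Q(C^x,x)}{\mathcal D_L(C)}-P_C(0)\right|=2^{-L}\sum_{C,x}\big|Q(C,x)-\mathcal J_L(C,x)\big|\le2\varepsilon_02^{-L}.$$
Fix, as advice, an $x$ for which the expectation over $C$ satisfies this bound. By Markov's inequality, the error exceeds $\alpha2^{-L}/4$ with probability at most $\beta-\beta'$. So $Q(C^x,x)/\mathcal D_L(C)$ approximates $P_C(0)$ within relative error $1/4$ on at least a $\beta'$ fraction of instances.

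Each value of $Q$ is a ratio of two counts of satisfying assignments. Stockmeyer's theorem [15] approximates such counts within relative error $1/L$, in randomized polynomial time with an NP oracle. The failure probability can be made exponentially small, so one advice string of random bits works for all $C$. The number $\mathcal D_L(C)$ is an explicit product. The #P-hard task of Assumption 2.3 is therefore solved in $\mathrm{FP}^{\mathrm{NP}}/\mathrm{poly}$.

Toda's theorem [16] gives $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The Karp–Lipton theorem [17], relative to an NP oracle, then collapses the hierarchy to its third level. ∎

**Completing the proof.** Apply Lemma A.3 to the circuit of Lemma A.4. This gives a probed circuit on $n_1$ qubits, with $L\le n_1\le\mathrm{poly}(L)$. Move each data and probe angle by at most $n_1^{-2}$ so that the output distribution $P$ becomes $n_1^{-2}$-regular. This changes the distribution by at most $1/n_1$. Hence efficient post-processing maps $P$ to within $o(1)$ of $\mathcal J_L$.

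Take $N=n_1^{\lceil2/\delta\rceil}$ disjoint copies, and put $n=Nn_1$ and $p_n=P^{\otimes N}$. A disjoint union of probed architectures is a probed architecture. Since $n_1\le n^{\delta/2}$, the target $p_n$ is $(1/n)$-regular, and $N\ge n^{1-\delta/2}$.

Let $Q$ be a classical generator of size at most $s(n)$. Split its output into $N$ blocks of $n_1$ bits. Suppose that the law of each block, conditioned on any possible values of the earlier blocks, is at distance at least $\varepsilon_0/2$ from $P$. The Bhattacharyya coefficient $\mathrm{BC}(P,P')=\sum_x\sqrt{P(x)P'(x)}$ satisfies
$$1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}.$$
Summing over the blocks from last to first gives, for large $n$,
$$1-\mathrm{TV}(Q,p_n)\le\mathrm{BC}(Q,P^{\otimes N})\le(1-\varepsilon_0^2/4)^{N/2}\le2^{-n^{1-\delta}}.$$

If the first claim of the theorem failed, then for every large $L$ some such $Q$ would have a conditional law within $\varepsilon_0/2$ of $P$. Hardwiring the values of the earlier blocks turns this law into a postselected generator of size polynomial in $L$. After post-processing, it is within $\varepsilon_0/2+o(1)$ of $\mathcal J_L$, contradicting Lemma A.5.

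The claim about the trained model follows from Corollary 3.6 with $\gamma=1/n$ and the triangle inequality. ∎
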